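# STARTING A SMOOTHING HOMOTOPY METHOD OUTSIDE THE ORTHANT: COUNTEREXAMPLES AND SHARP BOUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fan, Xu and Gao state that their smoothing homotopy method for the nonlinear complementarity problem converges from almost every initial point $a\in R^n$ if the $C^2$ map $F$ is positive at infinity on $R^n_+$. We show that this is false for every $n\ge2$, and we determine how much of it is true. Suppose also that $\|F'(x)\|\le(\Lambda+o(1))\|x\|^p$ in the maximum norm, with $p\ge1$. Then convergence holds almost everywhere in a layer around the orthant of width asymptotic to $(p-1)^{p-1}p^{-p}\Lambda^{-1}\|a\|^{1-p}$. Explicit analytic maps show that both the exponent and the constant are best possible. For even $n$, the least degree of a polynomial map which satisfies the positivity condition, and whose successful exterior initial points have finite measure, is $n+2$. Finally, no stronger condition on the restriction of $F$ to $R^n_+$ can restore the original statement.

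## 1. INTRODUCTION

Let $n\ge2$ and let $F:R^n\to R^n$ be twice continuously differentiable. The nonlinear complementarity problem (NCP) asks for $x\in R^n$ with

$$x\ge0,\qquad F(x)\ge0,\qquad x^TF(x)=0. \tag{1}$$

We use the maximum norm and its induced matrix norm. We write $x=x^+-x^-$ for the decomposition into positive and negative parts, so that $\|x^-\|$ is the distance from $x$ to $R^n_+$. Points outside $R^n_+$ are called exterior.

Applications of the NCP are surveyed in [7]. Watson [9] solved it by the probability-one homotopy method of Chow, Mallet-Paret and Yorke [5], starting from a positive point. Billups and Watson [3] combined this approach with smoothing and gave conditions which keep the path feasible; see also [1]. Interior homotopies were studied by Kojima, Megiddo and Noma [8], Zhao and Li [11], and Xu and Dang [10]. Following [10], Fan, Xu and Gao [6] assume that $\lim F(x)>0$ as $\|x\|\to\infty$ in $R^n_+$. We use this condition in the following form.

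**Assumption 1.** There are $c_0,R_0>0$ such that $F_i(x)\ge c_0$ for all $i$ and all $x\in R^n_+$ with $\|x\|\ge R_0$.

We always enlarge $R_0$ so that $c_0R_0\ge1$. The method of [6] uses the Chen-Harker-Kanzow-Smale function [4]

$$\varphi(s,y,\mu)=\tfrac12\Big(s+y-\sqrt{(s-y)^2+4\mu^2}\Big).$$

For an initial point $a$, it traces the path from $(a,1)$ defined by

$$H_i(x,a,\mu)=(1-\mu)\varphi(x_i,F_i(x),\mu)+\mu(x_i-a_i)=0,\qquad i=1,\dots,n. \tag{2}$$

Theorem 1 of [6] asserts that, under Assumption 1, this path is bounded and leads to a solution of (1) for almost every $a\in R^n$. The freedom to choose an exterior point is its stated theoretical advance over [10].

This assertion is false. The map

$$F(x)=(1+x_1+x_2)\begin{pmatrix}1+64x_2\\ 1+64x_1\end{pmatrix} \tag{3}$$

satisfies Assumption 1, but its path goes to infinity for almost every $a$ with $\min(a_1,a_2)\le-1$.

We therefore ask how far from the orthant the method can start. We know of no earlier estimate of this distance. The answer depends on the growth of the Jacobian. For $p\ge1$ and $\Lambda>0$, consider the condition

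$$\limsup_{\|x\|\to\infty}\frac{\|F'(x)\|}{\|x\|^p}\le\Lambda, \tag{4}$$

and put

$$w(a)=\frac{\gamma_p}{\Lambda}\|a\|^{1-p},\qquad \gamma_p=\sup_{s>0}\frac{s-1}{s^p}=\frac{(p-1)^{p-1}}{p^p}\quad(\gamma_1=1).$$

Our results are as follows.

* Under Assumption 1 and (4), the method succeeds for almost every $a$ of large norm with $\|a^-\|\le(1-o(1))w(a)$. There is one analytic map satisfying both hypotheses for which it fails for almost every $a$ of large norm with $\|a^-\|\ge(1+o(1))w(a)$ (Theorems 1 and 2).
* These hypotheses guarantee an infinite measure of successful exterior points exactly when $p\le n$ (Corollary 1). For even $n$, polynomials of degree $n+2$ satisfying Assumption 1 can make this measure arbitrarily small (Theorem 4).
* Any NCP can be modified away from the orthant so that the method fails almost everywhere outside a prescribed neighborhood of $R^n_+$. The same holds with other standard NCP functions in place of $\varphi$ (Theorem 3).

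The proofs use the following forms of (2). Throughout, $\sigma=(1-\mu)/\mu$.

**Proposition 1.** (i) *For $0<\mu\le1$, equation (2) is equivalent to*

$$a_i=x_i+\sigma\varphi(x_i,F_i(x),\mu),\qquad i=1,\dots,n. \tag{5}$$

(ii) *For $0<\mu<1$, it is equivalent to*

$$u:=x-\mu a>0,\qquad v:=x-a+\sigma F(x)>0,\qquad u_iv_i=\mu(1-\mu)^2\ \text{ for all } i. \tag{6}$$

*Proof.* Dividing (2) by $\mu$ gives (i). For (ii), we use two standard facts. First, $\varphi(s+h,y+h,\mu)=\varphi(s,y,\mu)+h$. Second, $\varphi(s,y,\mu)=0$ exactly when $s,y>0$ and $sy=\mu^2$. With $h=(x_i-a_i)/\sigma$, equation (5) becomes $\varphi(u_i/(1-\mu),\,v_i/\sigma,\,\mu)=0$, which is (6). ∎

**Remark 1.** The path satisfies $x\ge\mu a$, but it need not lie in $R^n_+$. Case (d) in the proof of [6, Lemma 5] nevertheless applies Assumption 1 at points of the path. The gap disappears if positivity at infinity is required on all of $R^n$, but that requirement excludes every nonconstant affine map.

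Section 2 gives the guaranteed region, its sharpness, the general obstruction, and a change of (2) which does allow almost every initial point. Section 3 contains the polynomial examples.

## 2. EXTERIOR INITIAL POINTS AND CONVERGENCE OF THE HOMOTOPY PATH

Set $Z_a=\{(x,\mu)\in R^n\times(0,1]:H(x,a,\mu)=0\}$, and let $\Gamma_a$ be the connected component of $(a,1)$ in $Z_a$. Let $\Delta$ be the line $\{a:a_1=\dots=a_n\}$, which has measure zero.

**Definition 1.** The initial point $a$ is *good* if $\Gamma_a$ is bounded. It is *bad* if $\mu$ is bounded away from $0$ on $\Gamma_a$.

Since $\Gamma_a$ is connected, $a$ is bad as soon as $\mu$ omits one value of $(0,1)$ on $\Gamma_a$. The first lemma is the usual probability-one argument [2, 5].

**Lemma 1.** *For almost every $a$, the set $\Gamma_a$ is a smooth curve, homeomorphic to $[0,\infty)$ and starting at $(a,1)$, with the following properties. If $a$ is good, then $\mu\to0$ along the curve and every limit point of $x$ solves (1). If $a$ is bad, then $\|x\|\to\infty$ along the curve.*

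*Proof.* For $\mu>0$ the map $H$ is $C^2$ and $\partial H/\partial a=-\mu I$. By the parameterized Sard theorem, $0$ is a regular value of $H(\cdot,a,\cdot)$ for almost every $a$. At $\mu=1$ the only zero is $x=a$, and there $\partial H/\partial x=I$. Thus $Z_a$ is a one-dimensional manifold with exactly one boundary point, and $\Gamma_a$ is a half-line.

As $\Gamma_a$ is closed in $R^n\times(0,1]$, it eventually leaves every compact subset of that space. Both conclusions follow, since $H$ extends continuously to $\mu=0$ with value $\min(x,F(x))$. ∎

The next lemma adapts the familiar largest-coordinate argument for feasible initial points (cf. [9]). Put $L(R)=\max_{\|x\|\le R}\|F'(x)\|$.

**Lemma 2.** (A barrier). *Suppose Assumption 1 holds. If $\|a\|+L(R)\|a^-\|<R$ for some $R\ge R_0$, then $a$ is good.*

*Proof.* It suffices to show that $Z_a$ has no point with $\|x\|=R$. At such a point $\mu<1$, and (6) gives $\|x^-\|\le\mu\|a^-\|<R$. Hence $x_i=R$ for some $i$, and $\|x^+\|=R$. Comparing $x$ with $x^+$, we obtain $F_i(x)\ge c_0-\mu L(R)\|a^-\|$. Therefore

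$$v_i\ge R-\|a\|+\sigma c_0-(1-\mu)L(R)\|a^-\|>\sigma c_0.$$

Also $u_i>(1-\mu)R$. So $u_iv_i>(1-\mu)^2c_0R/\mu\ge\mu(1-\mu)^2$, contrary to (6). ∎

Our counterexamples rest on an invariant. For suitable $F$, the path cannot change the order of two coordinates, and this keeps the smaller one close to its lower bound.

**Lemma 3.** (Order of the coordinates). *Suppose that, for two indices $j,k$ and a function $\kappa$,*

$$F_j(x)-F_k(x)=\kappa(x)(x_k-x_j)\qquad\text{for all }x\in R^n, \tag{7}$$

*and let $a_j<a_k$.*

(i) *We have $x_j<x_k$ on $\Gamma_a$.*

(ii) *Let $a_j=-\delta<0$ and $0<\varepsilon<1$. If $(x,\mu)\in\Gamma_a$ satisfies*

$$\sigma\kappa(x)\ge2,\qquad \varepsilon^2\kappa(x)\,\delta\max(\delta,a_k)\ge2, \tag{8}$$

*then $x_j<-(1-\varepsilon)\mu\delta$.*

*Proof.* If $x_j=x_k$ at a point of $Z_a$, then (7) and (5) give $a_j=a_k$. So (i) follows from connectedness.

For (ii), note that $\mu<1$ by (8). Put $D=x_k-x_j>0$ and $c=\mu(1-\mu)^2$. We have

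$$v_j-v_k=(\sigma\kappa-1)D+a_k-a_j>\tfrac12\sigma\kappa D .$$

On the other hand $u_k=u_j+D-\mu(a_k-a_j)<u_j+D$, so

$$v_j-v_k=\frac c{u_j}-\frac c{u_k}<\frac{cD}{u_j(u_j+D)} .$$

Together these give $u_j(u_j+D)<2c/(\sigma\kappa)<2\mu^2/\kappa$.

Suppose $u_j\ge\varepsilon\mu\delta$. The number $u_j+D=x_k+\mu\delta$ exceeds both $u_j$ and $\mu a_k$. Hence

$$u_j(u_j+D)\ge\varepsilon^2\mu^2\delta\max(\delta,a_k)\ge2\mu^2/\kappa,$$

a contradiction. Thus $x_j=u_j-\mu\delta<-(1-\varepsilon)\mu\delta$. ∎

**Theorem 1.** (The guaranteed region). *Suppose Assumption 1 holds.*

(i) *All points of some open neighborhood of $R^n_+$ are good.*

(ii) *If $\|F'(x)\|=o(\|x\|)$ as $\|x\|\to\infty$, then every point of $R^n$ is good.*

(iii) *If (4) holds and $0<\theta<1$, then every $a$ of sufficiently large norm with $\|a^-\|\le\theta w(a)$ is good.*

*Proof.* The points which satisfy the hypothesis of Lemma 2 form an open set containing $R^n_+$. If $L(R)=o(R)$, this set is $R^n$. This proves (i) and (ii).

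For (iii), choose $s>1$ with $s-1>\theta\gamma_ps^p$, and take $R=s\|a\|$. By (4),

$$L(R)\|a^-\|\le(1+o(1))\,\theta\gamma_ps^p\|a\|<R-\|a\|$$

for large $\|a\|$. Now apply Lemma 2. ∎

Thus the conclusion of [6, Theorem 1] holds when the Jacobian grows sublinearly. The next theorem shows that (iii) is sharp. Its case $p=1$ shows that $o(\|x\|)$ in (ii) cannot be replaced by linear growth with any positive constant.

**Theorem 2.** (Sharpness). *Let $n\ge2$, $p\ge1$ and $\Lambda>0$. There is a real analytic map $F:R^n\to R^n$ with the following properties.*

(i) *$F$ satisfies (4). On $R^n_+$, every $F_i$ is positive and tends to $+\infty$ as $\|x\|\to\infty$.*

(ii) *For each $\theta>1$, every $a\notin\Delta$ of sufficiently large norm with $\|a^-\|\ge\theta w(a)$ is bad.*

*Proof.* Let $N(x)=\log\sum_l(e^{x_l}+e^{-x_l})$. Then

$$\max(1,\|x\|)\le N\le\|x\|+\log 2n,\qquad \|\nabla N\|_1\le1.$$

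Put

$$b=\log(n(n+1)),\qquad \kappa=N^{p-1},\qquad W=\Lambda N^p+2(b+2+1/\Lambda),$$

and define

$$F_i(x)=\log(n+1)+\sqrt N+\log\sum_{l=1}^ne^{\kappa\,(x_l-x_i)}-\log\Big(1+\sum_{l=1}^ne^{-W\tanh x_l}\Big). \tag{9}$$

This map is analytic and satisfies (7) for every pair of indices. On $R^n_+$ we have $F_i\ge\sqrt N$.

The gradient of $\log\sum_le^{g_l}$ is a convex combination of the gradients $\nabla g_l$. Moreover,

$$\|\nabla(\kappa\,(x_l-x_i))\|_1\le2pN^{p-1},\qquad \|\nabla(W\tanh x_l)\|_1\le W+p\Lambda N^{p-1}.$$

Hence $\|F'(x)\|=\max_i\|\nabla F_i(x)\|_1\le\Lambda N^p+O(N^{p-1})$. This proves (i).

Fix $\theta>1$, and choose $0<\varepsilon\le\min(1/3,\Lambda/8)$ so small that

$$(1-\varepsilon)^2\theta>\varepsilon+\frac1{1-\varepsilon}. \tag{10}$$

Let $a$ be as in (ii), and write $\rho=\|a\|$ and $\delta=\|a^-\|>0$. Every lower bound imposed on $\rho$ below depends only on $n,p,\Lambda,\varepsilon$. Set

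$$\mu=1/\delta\quad\text{if }\delta\ge1/\varepsilon,\qquad\qquad \mu=\varepsilon^2\quad\text{if }\delta<1/\varepsilon .$$

We show that $\Gamma_a$ omits this value of $\mu$.

Suppose $(x,\mu)\in\Gamma_a$. Let $x_j$ be a smallest and $x_k$ a largest coordinate of $x$. By Lemma 3(i), $a_j=\min_i a_i=-\delta$ and $a_k=\max_i a_i$. Thus $\max(\delta,a_k)=\rho$, and $a_j<a_k$ because $a\notin\Delta$.

We first check (8). Since $\mu\le1/3$ and $\kappa\ge1$, we have $\sigma\kappa\ge2$. If $\delta\ge1/\varepsilon$, then $\varepsilon^2\kappa\delta\rho\ge\varepsilon\rho$. If $\delta<1/\varepsilon<\rho$, then

$$a_k=\rho,\qquad N\ge x_k>\mu\rho=\varepsilon^2\rho, \tag{11}$$

and so $\varepsilon^2\kappa\delta\rho\ge\varepsilon^{2p}\gamma_p\rho/\Lambda$. In both cases (8) holds for large $\rho$. Therefore $x_j<-(1-\varepsilon)\mu\delta$.

Because $x_k$ is a largest coordinate, (9) gives $F_k(x)\le b+\sqrt N+W\tanh x_j$. The inequality $v_k>0$ now yields

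$$W\tanh\big((1-\varepsilon)\mu\delta\big)<b+\sqrt N+\frac{\mu}{1-\mu}(N-a_k). \tag{12}$$

There are two cases.

(a) $\delta\ge1/\varepsilon$. Here $\mu\delta=1$, so the left side of (12) is at least $W\tanh(2/3)>W/2$. We have $-a_k\le\delta$, $\mu\le\varepsilon\le\Lambda/8$ and $\sqrt N\le\Lambda N/4+1/\Lambda$. So the right side is at most

$$b+\sqrt N+2\varepsilon N+2\le b+2+1/\Lambda+\Lambda N/2\le W/2 .$$

This is a contradiction.

(b) $\delta<1/\varepsilon$. Put $Y=\gamma_pN^p\rho^{1-p}$. Here $\mu\delta<\varepsilon$, and $\tanh z\ge(1-\varepsilon)z$ on $[0,\varepsilon]$. So the left side of (12) is at least

$$(1-\varepsilon)^2\mu\delta\Lambda N^p\ge(1-\varepsilon)^2\theta\mu Y .$$

The definition of $\gamma_p$, with $s=N/\rho$, gives $N-a_k=N-\rho\le Y$. By (11), $Y\ge\gamma_p\mu^{p-1}N$ and $N>\varepsilon^2\rho$. Hence $b+\sqrt N\le\varepsilon\mu Y$ for large $\rho$. Dividing (12) by $\mu Y$ contradicts (10). ∎

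**Corollary 1.** *If Assumption 1 holds and $\|F'(x)\|=O(\|x\|^n)$ as $\|x\|\to\infty$, then the good exterior points contain a set of infinite measure. For every $p>n$ and $\Lambda>0$, there is an analytic map satisfying Assumption 1 and (4) for which all exterior points outside a set of finite measure are bad.*

*Proof.* Fix $c>0$ and $p\ge1$. Consider the part of the layer $0<\|a^-\|\le c\|a\|^{1-p}$ on which $R\le\|a\|<2R$. For large $R$ it contains the box $[-c(2R)^{1-p},0)\times[R,2R)^{n-1}$. It is covered by the $n$ boxes $\{|a_j|\le cR^{1-p},\ \|a\|\le2R\}$. Its measure is therefore of order $R^{n-p}$.

Summing over $R=2^m$, we see that the layer has finite measure exactly when $p>n$. Apply Theorem 1(iii) with $p=n$, and Theorem 2 with $p>n$. ∎

One might hope to repair [6] by strengthening Assumption 1, for instance by adding strong monotonicity on $R^n_+$, or by changing the NCP function. To treat both possibilities, let $\phi:R^2\times(0,1]\to R$ be any $C^1$ function with

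$$\frac{\partial\phi}{\partial y}(s,y,\mu)>0\quad\text{for }y<s,\qquad\qquad \lim_{y\to-\infty}\phi(s,y,\mu)=-\infty . \tag{13}$$

Examples are $\varphi$, the smoothed Fischer-Burmeister function $s+y-\sqrt{s^2+y^2+2\mu^2}$, and Mangasarian's function $s^3+y^3-|y-s|^3$ used in [9].

**Theorem 3.** (No condition on the orthant suffices). *Replace $\varphi$ in (2) by a function $\phi$ satisfying (13). Let $F^0:R^n\to R^n$ be of class $C^m$, $2\le m\le\infty$, and let $U\supset R^n_+$ be open. There is a $C^m$ map $F$, equal to $F^0$ on a neighborhood of $R^n_+$, for which every $a\notin U\cup\Delta$ is bad.*

*Proof.* The function $\|a^-\|$ is bounded away from zero on bounded subsets of $R^n\setminus U$. So there is a continuous nonincreasing function $\omega:R\to(0,1]$ with

$$\|a^-\|\ge3\,\omega(\|a\|-1)\qquad\text{for all }a\notin U. \tag{14}$$

For each integer $r\ge1$, let

$$Q_r=\{(s,s',y,\mu):-r\le s\le s'\le r,\ \ s-3\le y\le s-1,\ \ \tfrac12\le\mu\le1\},$$

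and put $K_r=(1+\max_{Q_r}|\phi(s,y,\mu)|)/\omega(r)\ge1$. We claim that there is $\kappa_r>0$ such that, for all $\kappa\ge\kappa_r$,

$$\phi\big(s',\,y-\kappa\,(s'-s),\,\mu\big)\le\phi(s,y,\mu)-K_r(s'-s)\qquad\text{on }Q_r. \tag{15}$$

Indeed, $\phi(s',y,\mu)-\phi(s,y,\mu)\le C_r(s'-s)$ on $Q_r$ for some $C_r>0$. For $h\ge0$ put

$$g(h)=\phi(s',y,\mu)-\phi(s',y-h,\mu).$$

By (13), $g'>0$ and $g(h)\to\infty$. This limit is uniform on $Q_r$, by monotonicity and compactness. So there is $h_r$ with $g(h)\ge2r(K_r+C_r)$ for $h\ge h_r$. By compactness again, there is $c_r>0$ with $g(h)\ge c_rh$ for $0\le h\le h_r$. Since $s'-s\le2r$, the number $\kappa_r=(K_r+C_r)/c_r$ has property (15).

Write $r(x)=\lfloor\|x\|\rfloor+1$. Using partitions of unity, choose $C^\infty$ functions $\kappa$, $B$ and $\chi$ on $R^n$ such that

* $\kappa(x)\ge\kappa_{r(x)}$;
* $|B(x)-(1+\kappa(x))\min_ix_i+2|\le1$;
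* $\chi=0$ where $\|x^-\|\le\omega(\|x\|)$, and $\chi=1$ where $\|x^-\|\ge2\omega(\|x\|)$.

Define

$$F_i(x)=(1-\chi(x))F_i^0(x)+\chi(x)\big(B(x)-\kappa(x)x_i\big).$$

Then $F=F^0$ near $R^n_+$.

Fix $a\notin U\cup\Delta$. Let $S$ be the set of $(x,\mu)\in Z_a$ such that

$$\mu\ge\tfrac12,\qquad \|x^-\|\ge2\omega(\|x\|),\qquad x_i\le x_l\ \text{ whenever }a_i<a_l. \tag{16}$$

This set is closed in $Z_a$, and it contains $(a,1)$ by (14). We show that every inequality in (16) is strict on $S$. Then $S$ is also open in $Z_a$, so $\Gamma_a\subset S$ and $a$ is bad.

Take $(x,\mu)\in S$, and write $r=r(x)$ and $\phi_i=\phi(x_i,F_i(x),\mu)$. We have $F_i(x)=B(x)-\kappa(x)x_i$ and, as in (5), $a_i=x_i+\sigma\phi_i$. Thus $x_i=x_l$ implies $a_i=a_l$, and the order inequalities are strict.

Let $x_j$ be a smallest and $x_k$ a largest coordinate of $x$. By the strict order inequalities, $a_j=\min_ia_i<\max_ia_i=a_k$ and $D=x_k-x_j>0$. The choice of $B$ gives $x_j-3\le F_j(x)\le x_j-1$. So (15) gives $\phi_k\le\phi_j-K_rD$, and

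$$0<a_k-a_j\le(1-\sigma K_r)D .$$

It follows that $\sigma<1/K_r\le1$, so $\mu>1/2$.

It also follows that $\sigma|\phi_j|<\omega(r)\le\omega(\|x\|)\le1$. Hence $|x_j-a_j|<\omega(\|x\|)$ and $a_k\le x_k+\sigma\phi_j<x_k+1$. In particular $\|a\|=\max(a_k,-a_j)\le\|x\|+1$. By (14) and the monotonicity of $\omega$,

$$\|x^-\|\ge-x_j>\|a^-\|-\omega(\|x\|)\ge2\omega(\|x\|).$$

So the remaining inequality is strict as well. ∎

**Remark 2.** The conclusion sought in [6] can be obtained under Assumption 1 alone, with no extra variables, by replacing $F(x)$ in (2) with $F(x-\mu a)$. Then (6) holds with $v=u-(1-\mu)a+\sigma F(u)$. If $u_i=\|u\|\ge\max(R_0,\|a\|)$, then $u_iv_i\ge\sigma c_0R_0>\mu(1-\mu)^2$, which is impossible. So the zero set is bounded for every $a$.

For $\mu<1$ the new equation reads

$$a_i=\frac{u_i+\sigma F_i(u)}{1-\mu}-\frac{\mu(1-\mu)}{u_i},\qquad u>0 .$$

Apply Sard's theorem to the right side, and the implicit function theorem at $(a,1)$. For almost every $a$, the zero set is then a one-dimensional manifold with one boundary point, and the proof of Lemma 1 applies. In the variable $u$ this is an interior path of the type studied in [8, 11], and we do not claim the idea as new.

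## 3. POLYNOMIAL EXAMPLES

Failure also occurs for simple polynomial maps. Let $n$ be even. Split the indices into pairs, and let $i'$ be the partner of $i$. For an integer $d\ge2$ and $0<\lambda\le1$, define

$$F_i(x)=\ell(x)+K\ell(x)^{d-1}x_{i'},\qquad \ell(x)=1+\sum_{l=1}^nx_l,\qquad K=\frac{n^24^d}{\lambda}. \tag{17}$$

This map has degree $d$ and nonnegative coefficients. On $R^n_+$ we have $F_i\ge\ell$. So Assumption 1 holds, and $x=0$ is the unique solution of (1).

**Lemma 4.** *Let $F$ be given by (17). Let $a_j=\min_ia_i=-\delta<0$, $k=j'$ and $R=1+\|a\|$. If*

$$a_k\ne a_j,\qquad \delta\ge\lambda R^{2-d},\qquad \delta\max(\delta,a_k)\ge\lambda R^{1-d}, \tag{18}$$

*then $a$ is bad.*

*Proof.* Identity (7) holds with $\kappa=K\ell^{d-1}$. Put $\mu=\min\{1/2,\,1/(2n\delta)\}$, and suppose $(x,\mu)\in\Gamma_a$. By (6), all coordinates of $x$ exceed $-1/(2n)$. Hence

$$\ell\ge\tfrac12+\|x^+\|\ge\tfrac12+\mu\|a^+\|. \tag{19}$$

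In particular $\sigma\kappa\ge K2^{1-d}\ge2$. We claim that

$$\kappa\delta\max(\delta,a_k)\ge8,\qquad K\ell^{d-2}\mu\delta\ge4. \tag{20}$$

If $\delta\le1/n$, then $\mu=1/2$ and (19) gives $\ell\ge R/4$. By (18), the two left sides are at least $4n^2$ and $8n^2$. If $\delta>1/n$, then $\mu\delta=1/(2n)$ and $\ell\ge1/2$. The two left sides are then at least $2^{d+1}$ and $n2^{d+1}$. This proves (20).

Lemma 3(ii) with $\varepsilon=1/2$ gives $x_j<-\mu\delta/2$. By (20),

$$F_k(x)=\ell+\kappa x_j<\ell-\tfrac12\kappa\mu\delta\le-\ell .$$

On the other hand, by (19),

$$(x_k-a_k)/\sigma\le2\mu(\|x^+\|+\delta)\le\|x^+\|+1/n\le\ell .$$

Adding these inequalities gives $v_k<0$, contrary to (6). ∎

**Theorem 4.** (The critical degree). (i) *Let $n\ge2$. For every polynomial map of degree at most $n+1$ which satisfies Assumption 1, the good exterior points contain a set of infinite measure.*

(ii) *Let $n$ be even, $d\ge n+2$ and $\eta>0$. If $\lambda$ is small enough, then for the map (17) all exterior points outside a set of measure less than $\eta$ are bad.*

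*Proof.* Part (i) follows from Corollary 1.

For (ii), we use the notation of Lemma 4. We have $|a_k|\le\max(\delta,a_k)\le R$. So, apart from a null set, an exterior point which violates (18) belongs to

$$E_\lambda=\{a:\ |a_ia_{i'}|<\lambda(1+\|a\|)^{3-d}\ \text{ for some }i\}.$$

For $0<\beta\le T^2$, the planar set $\{|s|,|t|\le T,\ |st|<\beta\}$ has area $4\beta(1+\log(T^2/\beta))$. Hence the part of $E_1$ on which $2^{m-1}\le1+\|a\|<2^m$ has measure

$$O\big(2^{m(n-2)}\cdot m\,2^{m(3-d)}\big)=O\big(m\,2^{m(n+1-d)}\big).$$

These bounds are summable over $m\ge1$, so $E_1$ has finite measure. As $\lambda\downarrow0$, the sets $E_\lambda$ decrease to a null set. Their measures therefore tend to zero. ∎

**Remark 3.** For odd $n$, we have not decided whether polynomials of degree $n+2$ can behave as in Theorem 4(ii). The results of Section 2 hold in every dimension $n\ge2$.

**Example 3.1.** Take $n=d=2$ and $\lambda=\varepsilon^2$, where $0<\varepsilon\le1$. Then

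$$F(x)=(1+x_1+x_2)\begin{pmatrix}1+64\varepsilon^{-2}x_2\\ 1+64\varepsilon^{-2}x_1\end{pmatrix}.$$

By Lemma 4, every $a$ with $a_1\ne a_2$ and $\min(a_1,a_2)\le-\varepsilon$ is bad. By Lemma 1, the path goes to infinity for almost every such $a$. The case $\varepsilon=1$ is the map (3).

One instance can be checked by hand. For (3), take $a=(-1,0)^T$ and $\mu=1/4$, so that $\sigma=3$. System (6) requires $x_1>-1/4$, $x_2>0$ and $u_1v_1=9/64$. Then $\ell>3/4+x_2$ and

$$v_1=x_1+1+3\ell\,(1+64x_2)>3 .$$

Hence $u_1<3/64$, that is, $x_1<-13/64$. This gives

$$v_2=x_2+3\ell\,(1+64x_1)<x_2-36\ell<0 .$$

So for this initial point the homotopy equation has no solution at all at $\mu=1/4$.
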